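# Local complexity of linesearch Newton-CG methods with unreliable derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how occasional failures of the derivative estimates affect the local rate of linesearch Newton-CG methods with a constant forcing term $\eta$. With exact derivatives, this rate is bounded independently of the condition number $\kappa$. In the known global bounds, failures of fixed probability $\delta<1/2$ cost only a constant factor. We show that locally they cost a power of $\kappa$. If the estimates are very accurate whenever they do not fail, the worst-case expected number of iterations per digit is $\kappa^\nu$ up to a logarithmic factor, where $\nu=\log(1-\delta)/\log((1-\delta)\eta^2)$. If the gradient error is at the level of the forcing term, the exponent is $1/4$ for $\delta=0$ and jumps to $1$ for every $\delta>0$. Finally, we give a local method that uses the same estimates and whose rate does not depend on $\kappa$.

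## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth and strongly convex with condition number $\kappa$. It is solved by Newton's method with an Armijo test, and the Conjugate Gradient (CG) method [9] is applied to each Newton system until the relative residual is at most $\eta$.

With exact derivatives, each iteration near the solution reduces the gradient norm by a factor of about $\eta$, whatever $\kappa$ is [6]. A separate literature treats estimates that are accurate only with probability $p=1-\delta>1/2$. Its global complexity bounds match the deterministic ones up to a factor depending on $p$, see e.g. [3, 4, 5, 10, 14].

Bellavia, Fabrizi and Morini [2] combine the two settings. Their local result [2, Lemma 4.6] gives contraction over $\ell$ consecutive accepted unit steps with probability at least $p^\ell$, for $\eta$ of order $1/\kappa$ or smaller. Since $p^\ell\to0$, it gives no asymptotic rate. We ask whether the fast local rate survives when failures keep occurring.

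It does not. Let the relative error of an accurate gradient be at most $\zeta$ times the steplength; the choice in [2] is $\zeta=\eta$. For fixed $\eta\le 1/4$ and $\delta$, and Hessians that are exact unless they fail, the worst-case expected number of iterations per digit has the following order.

| | $\delta=0$ | $0<\delta<1/2$ |
|---|---|---|
| $\zeta$ a small multiple of $\kappa^{-1/4}$ | $O(1)$ | between $\kappa^\nu/\log\kappa$ and $\kappa^\nu$ |
| $\zeta=\eta$ | $\kappa^{1/4}$ | between $\kappa/\log^6\kappa$ and $\kappa$ |

Here $\nu=\log p/\log(p\eta^2)\in(0,1)$.

The reason is that CG controls the gradient norm, while the linesearch protects only the function value. A false step can pass the test and undo $\ell$ contractions of the gradient, while reducing the optimality gap by a fraction of only about $\eta^{-2\ell}/\kappa$. Substantial progress then needs $\ell$ consecutive accurate iterations, which has probability $p^\ell$. Balancing these two quantities gives $\nu$. Thus the probability $p^\ell$ in [2] reflects a real obstruction. To our knowledge, this effect has not been identified before.

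Section 2 describes the method and the assumptions. Sections 3 and 4 treat the two rows of the table. Section 5 gives an acceptance rule that removes the dependence on $\kappa$ and compares the results with earlier work.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\preceq$ is the semidefinite order.

## 2 The setting

Fix $0<\lambda_1<\lambda_n$ with $\kappa=\lambda_n/\lambda_1\ge2$, and $\eta\in(0,1/4]$. Let $s(H,g)$ be the first CG iterate for $Hs=-g$, started from zero, such that $\|Hs+g\|\le\eta\|g\|$. Arithmetic is exact. We begin with the properties of this step. The last bound below expresses the regularizing effect of early stopping, an idea familiar from ill-posed problems [8].

**Lemma 2.1.** *Let $\lambda_1I\preceq H\preceq\lambda_nI$, $g\ne0$, $s=s(H,g)$, $w=-g^\top s$ and $W=g^\top H^{-1}g$. Then $w=s^\top Hs$, $\|s\|\le\|g\|/\lambda_1$, and*

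$$\max\Big\{\frac{\|g\|^2}{\lambda_n},\ \frac{W}{1+\eta^2\kappa}\Big\}\le w\le W,\tag{1}$$

$$\frac{w}{\|s\|}\ge\max\big\{\sqrt{\lambda_1W},\ \eta\kappa^{-1/4}\|g\|\big\}.\tag{2}$$

*Proof.* Let $s^{(j)}$ be the CG iterates, $r^{(j)}=Hs^{(j)}+g$ and $w^{(j)}=-g^\top s^{(j)}$. We use the following standard facts [9, 12]. The residuals are mutually orthogonal, $s^{(j)}\perp r^{(j)}$, and

$$s^{(j+1)}-s^{(j)}=-\alpha_j\|r^{(j)}\|^2\sum_{l\le j}\frac{r^{(l)}}{\|r^{(l)}\|^2},\qquad \alpha_j>0,\quad\alpha_0\ge\frac1{\lambda_n}.$$

Moreover,

$$W-w^{(j)}=\|r^{(j)}\|_{H^{-1}}^2\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2j}W.\tag{3}$$

Orthogonality gives $w=s^\top Hs$, and hence $\|s\|\le\|g\|/\lambda_1$. It also gives $w^{(j+1)}-w^{(j)}=\alpha_j\|r^{(j)}\|^2$, so $w\ge\|g\|^2/\lambda_n$. By (3), $0\le W-w\le\eta^2\|g\|^2/\lambda_1\le\eta^2\kappa w$. This proves (1).

Summing the updates gives $s^{(j)}=-\sum_{l<j}(w^{(j)}-w^{(l)})r^{(l)}/\|r^{(l)}\|^2$. Therefore

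$$\frac{\|s^{(j)}\|^2}{(w^{(j)})^2}=\sum_{l<j}\frac{(1-w^{(l)}/w^{(j)})^2}{\|r^{(l)}\|^2}\le\sum_{l<j}\frac{(1-w^{(l)}/W)^2}{\|r^{(l)}\|^2}.$$

If the last sum is extended up to exact termination of CG, the same identity shows that it equals $\|H^{-1}g\|^2/W^2\le1/(\lambda_1W)$. If $j$ is the stopping index, then $\|r^{(l)}\|>\eta\|g\|$ for $l<j$. Since $0\le 1-w^{(l)}/W\le1$, (3) then bounds the sum by

$$\frac1{\eta^2\|g\|^2}\Big(1+\frac{(\sqrt\kappa-1)^2}{\sqrt\kappa}\Big)\le\frac{\sqrt\kappa}{\eta^2\|g\|^2}.\qquad\square$$

The method is Algorithm 4.1 of [2], with a constant forcing term, $t_0=1$, and steplengths capped at $1$.

> **Algorithm 2.1: iteration $k$.** Given $x_k$ and $t_k\in(0,1]$.
>
> 1. Obtain estimates $g_k$, $H_k$. Set $s_k=s(H_k,g_k)$ and $w_k=-g_k^\top s_k$.
> 2. If $\tilde f(x_k+t_ks_k)\le\tilde f(x_k)-ct_kw_k$, the iteration is *successful*. Set $x_{k+1}=x_k+t_ks_k$ and $t_{k+1}=\min\{1,t_k/\tau\}$.
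> 3. Otherwise set $x_{k+1}=x_k$ and $t_{k+1}=\tau t_k$.

### 2.1 Assumptions

We fix $\tau\in(0,1/2]$ and $c,\theta$ with $0\le2\theta<c$ and $c+2\theta<1/2$. We put

$$c_0=c-2\theta,\qquad\gamma=\tfrac12\big(\tfrac12-c-2\theta\big)\in(0,\tfrac14).$$

The accuracy parameters are $\zeta\in(0,\eta]$, $\xi\in[0,\gamma/2)$ and $\delta=1-p\in[0,1/2)$.

**Assumption 2.2** (curvature). The function $f$ is $C^2$. All matrices $\nabla^2f(x)$ and $H_k$ are symmetric with spectrum in $[\lambda_1,\lambda_n]$.

**Assumption 2.3** (function values). The two values of $\tilde f$ used at iteration $k$ have errors at most $\theta t_kw_k$.

**Assumption 2.4** (derivatives). Conditionally on the past, iteration $k$ is *true* with probability at least $p$. Being true means that

$$\|g_k-\nabla f(x_k)\|\le t_k\zeta\|g_k\|,\qquad\|H_k-\nabla^2f(x_k)\|\le\xi\lambda_1.$$

In [2] the two inequalities have separate failure probabilities $\delta_g$ and $\delta_H$. That model gives Assumption 2.4 with $\delta=\delta_g+\delta_H$. Conversely, Assumption 2.4 gives that model with $\delta_g=\delta_H=\delta$.

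Let $x^*$ be the minimizer and $\Delta_k=f(x_k)-f(x^*)$. We write $\mathbb E_k$ for expectation given the history before iteration $k$. By Assumption 2.2,

$$R_k:=\frac{\|\nabla f(x_k)\|^2}{2\lambda_1\Delta_k}\in[1,\kappa],$$

where we set $R_k=1$ if $x_k=x^*$.

**Definition 2.5.** Let $N_\epsilon=\min\{k:\Delta_k\le\epsilon\}$. The *local complexity* of Algorithm 2.1 is

$$\mathcal C=\sup\ \limsup_{\epsilon\to0}\frac{\mathbb E[N_\epsilon]}{\log(1/\epsilon)}.$$

The supremum is over all dimensions, functions, starting points and estimators satisfying Assumptions 2.2–2.4.

We use one result from [2]: under these assumptions, $\mathbb E[N_\epsilon]<\infty$ for every $\epsilon>0$ [2, Theorem 4.4]. Unless stated otherwise, $C$ denotes a positive constant depending only on $c,\theta,\tau,\delta$.

### 2.2 Iterations near the solution

Fix $\bar\xi\in(\xi,\gamma/2]$ and let

$$q=\frac{\eta+\zeta+\bar\xi}{1-\zeta}\le\frac56.$$

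By Assumption 2.3, every successful iteration satisfies $\Delta_k-\Delta_{k+1}\ge c_0t_kw_k$. In particular, $\Delta_k$ is nonincreasing. We measure progress by

$$\rho_k=\min\{\log(\Delta_k/\Delta_{k+1}),\ \log(\kappa/\eta^2)\}\ge0.$$

Since $\rho_k\ge1-\Delta_{k+1}/\Delta_k$, successful iterations satisfy

$$\rho_k\ge c_0t_kw_k/\Delta_k.\tag{4}$$

**Lemma 2.6.** *There is $\epsilon_0>0$, depending on $f$ and $\bar\xi-\xi$, such that the following hold at every true iteration with $0<\Delta_k\le\epsilon_0$.*

1. *$\frac45\|\nabla f(x_k)\|\le\|g_k\|\le\frac43\|\nabla f(x_k)\|$ and $\|\nabla f(x_k)\|^2_{H_k^{-1}}\ge\Delta_k$.*
2. *The iteration is successful if $t_k\zeta\|g_k\|\le\gamma w_k/\|s_k\|$.*
3. *$\|\nabla f(x_k+t_ks_k)\|\le(1-t_k)\|\nabla f(x_k)\|+t_k(1-\zeta)q\|g_k\|\le(1-t_k+t_kq)\|\nabla f(x_k)\|$.*

*If $f$ is quadratic, $\epsilon_0$ is arbitrary.*

*Proof.* We drop the index $k$. We have $(1-\zeta)\|g\|\le\|\nabla f(x)\|\le(1+\zeta)\|g\|$, which gives the bounds on $\|g\|$. Also $\|s\|\le\|g\|/\lambda_1$. By continuity of $\nabla^2f$ at $x^*$, for small $\epsilon_0$ we therefore have $\|\nabla^2f-H\|\le\bar\xi\lambda_1$ on the segments $[x,x^*]$ and $[x,x+s]$. On these segments $\frac12H\preceq\nabla^2f\preceq(1+\bar\xi)H$.

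With $d=x^*-x$ we get $-\Delta\ge\nabla f(x)^\top d+\frac14\|d\|_H^2\ge-\|\nabla f(x)\|_{H^{-1}}^2$. This completes item 1.

Under the condition in item 2,

$$f(x+ts)\le f(x)-tw+t^2\zeta\|g\|\|s\|+\tfrac{1+\bar\xi}2t^2w\le f(x)-(c+2\theta)tw.$$

By Assumption 2.3 the test is passed.

For item 3, let $\bar H$ be the average of $\nabla^2f$ on $[x,x+ts]$. Then

$$\nabla f(x+ts)=(1-t)\nabla f(x)+t\big[(Hs+g)+(\nabla f(x)-g)+(\bar H-H)s\big].$$

The bracket has norm at most $(\eta+\zeta+\bar\xi)\|g\|$. $\square$

The upper bounds for $\delta>0$ rest on the next lemma. It adds a bounded potential to the random-walk analysis of the steplength in [5].

**Lemma 2.7.** *Let $M>0$ and let $\Phi_k\in[0,\bar\Phi]$ be a function of $(x_k,t_k)$. Suppose that, whenever $0<\Delta_k\le\epsilon_0$, one of the following holds:*

- *(A) $\Phi_k=0$, $t_k<1$, and iteration $k$ is successful if it is true;*
- *(B) $\mathbb E_k[\Phi_{k+1}+M\rho_k]\ge\Phi_k+1$.*

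*Then $\limsup_{\epsilon\to0}\mathbb E[N_\epsilon]/\log(1/\epsilon)\le2M/(1-2\delta)$.*

*Proof.* Write $t_k=\tau^{j_k}$ and let

$$D_k=j_{k+1}-j_k-2(\Phi_{k+1}-\Phi_k)-2M\rho_k.$$

In both cases $\mathbb E_k[D_k]\le-(1-2\delta)$. When $\Delta_k>\epsilon_0$ we still have $D_k\le1+2\bar\Phi$. For $\epsilon<\Delta_0$ we have $\sum_{k<N_\epsilon}\rho_k\le\log(\Delta_0/\epsilon)+\log(\kappa/\eta^2)$. Sum $D_k$ over $k<\min\{N_\epsilon,K\}$, take expectations and let $K\to\infty$. Since $j_k\ge j_0=0$, we obtain

$$(1-2\delta)\,\mathbb E[N_\epsilon]\le2M\log\frac{\kappa\Delta_0}{\eta^2\epsilon}+2\bar\Phi+(2+2\bar\Phi)\,\mathbb E[N_{\epsilon_0}].\qquad\square$$

## 3 Small noise on the gradient

In this section $\delta>0$, and the gradient error is so small that all true iterations near the solution are successful. This isolates the effect of the failures. For $r\in(0,1)$ define

$$\nu(r)=\frac{\log p}{\log(pr^2)}.$$

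### 3.1 Complexity analysis

**Theorem 3.1.** *Suppose that $\zeta\le\gamma\eta\kappa^{-1/4}$, and let $q_0=(\eta+\zeta+\xi)/(1-\zeta)$. Then*

$$\mathcal C\le\frac{22}{c_0(1-2\delta)}\,\kappa^{\nu(q_0)}.$$

*In particular, for fixed $\eta,\delta$ and $\xi=O(1/\log\kappa)$, we have $\mathcal C=O(\kappa^{\nu(\eta)})$.*

*Proof.* Define $\alpha$ by $q^{2\alpha}=p$, so that $\nu:=\nu(q)=\alpha/(1+\alpha)$. We apply Lemma 2.7 with

$$\psi_k=\kappa^\nu R_k^{-\alpha},\qquad\Phi_k=\mathbf 1\{t_k=1\}\,\frac{\max\{\psi_k-1,0\}}{\delta},\qquad M=\frac{11\kappa^\nu}{c_0}.$$

Let $0<\Delta_k\le\epsilon_0$. By (2) and Lemma 2.6, a true iteration is successful. Hence (A) holds if $t_k<1$. We verify (B) when $t_k=1$.

Suppose first that $\psi_k<1$, that is, $R_k>\kappa^{1-\nu}$. At a true iteration, (1), (4) and Lemma 2.6 give

$$\rho_k\ge\frac{c_0\|g_k\|^2}{\lambda_n\Delta_k}\ge\frac{c_0R_k}{\kappa}\ge c_0\kappa^{-\nu}.$$

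Thus $\mathbb E_k[M\rho_k]\ge11p\ge1$, while $\Phi_k=0$.

Suppose next that $\psi_k\ge1$. At a true iteration we have $t_{k+1}=1$ and $R_{k+1}\le q^2e^{\rho_k}R_k$. The latter follows from item 3 of Lemma 2.6 if $\rho_k=\log(\Delta_k/\Delta_{k+1})$, and from $R_{k+1}\le\kappa$ otherwise. Consequently

$$\psi_{k+1}\ge\frac{\psi_k}{p}e^{-\alpha\rho_k}\ge\frac{\psi_k}p-\frac{\alpha\kappa^\nu}{p}\rho_k.$$

From $\log(1/p)\le\delta/p$, $p>1/2$ and $q\le5/6$ we get $\alpha/(p\delta)\le11$. Hence $\Phi_{k+1}+M\rho_k\ge(\psi_k/p-1)/\delta$ at a true iteration. The left side is nonnegative at a false one, so

$$\mathbb E_k[\Phi_{k+1}+M\rho_k]\ge\frac{\psi_k-p}{\delta}=\Phi_k+1.$$

Apply Lemma 2.7 and let $\bar\xi\downarrow\xi$. The last claim follows from $\nu(q_0)-\nu(\eta)=O(\zeta+\xi)$. $\square$

### 3.2 Lower bounds

For the lower bounds we take $\lambda_n=1$, $\lambda_1=1/\kappa$ and

$$\tilde f(x)=f(x)=\tfrac12x^\top Ax,\qquad A=\operatorname{diag}(1/\kappa,\,T),\qquad\kappa^{-1}I\preceq T\preceq I.$$

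Call $g$ *admissible at $(x,t)$* if $\|g-Ax\|\le t\zeta\|g\|$. An admissible gradient is always paired with $H_k=A$, so it produces a true iteration.

The next lemma turns a finite stretch of slow true iterations into an asymptotic lower bound. False iterations are used to return to the beginning of the stretch.

**Lemma 3.2.** *Let $\delta>0$, let $t_*=\tau^J$ for an integer $J\ge0$, and let $0<\beta\le t_*^2/20$ and $\ell\ge1$. Suppose there are points $x^{(i)}=(a_i,z_i)$, $0\le i\le\ell$, with $a_i>0$, such that:*

- *(T1) $\|z_i\|_T^2\le\beta a_i^2/\kappa$ and $a_i\ge e^{-\beta i}a_0$ for all $i$;*
- *(T2) for $i<\ell$, some gradient admissible at $(x^{(i)},t_*)$ gives a successful iteration leading to $x^{(i+1)}$;*
- *(T3) for $i<\ell$ and $t\in(t_*,1]$, some gradient admissible at $(x^{(i)},t)$ gives an unsuccessful iteration.*

*Then*

$$\frac1{\mathcal C}\le C\Big(\frac\beta{t_*}+p^\ell(1+J)\log\frac2\zeta\Big).$$

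*Proof.* Declare each iteration *free* with probability $\delta$, independently. We use admissible gradients at all other iterations, so Assumption 2.4 holds.

At a free iteration any trial point $x'$ can be produced, by taking $H=\lambda_1I$ and $g=\lambda_1(x-x')/t$. Since $\lambda_1I\preceq A$, it is accepted if

$$f(x)-f(x')\ge c\|x'-x\|_A^2/t.\tag{5}$$

We divide the run into cycles. Each starts at a positive multiple of $x^{(0)}$ with $t_k\ge t_*$. By homogeneity, it suffices to describe a cycle starting at $x^{(0)}$.

At $x^{(i)}$ with $i<\ell$, use (T3) while $t_k>t_*$. If $t_k=t_*$ and the iteration is not free, use (T2). If $t_k=t_*$ and the iteration is free, propose

$$x'=(1-b)\frac{a_i}{a_0}x^{(0)},\qquad b=\frac{10\beta}{t_*}\le\frac{t_*}2.$$

In units of $a_i^2/\kappa$, condition (T1) gives

$$2f(x^{(i)})-2f(x')\ge b-\beta\ge0.9\,b,\qquad\frac{\|x'-x^{(i)}\|_A^2}{t_*}\le\frac{b^2+4\beta}{t_*}\le0.9\,b.$$

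As $2c<1$, (5) holds, and the cycle ends. During this cycle $\log f$ has decreased by at most $2\beta i+4b$.

With probability $p^\ell$ the cycle instead reaches $x^{(\ell)}$, after a decrease of $\log f$ of at most $\beta+2\beta\ell$. From there we use the admissible gradient $g=Ax/(1+t\zeta)$. The trial point is then $x+t'\hat s$, where $\hat s=s(A,Ax)$ and $t'=t/(1+t\zeta)$.

This step decreases $f$ by $t'(1-t'/2)\|\hat s\|_A^2$. The test requires at most $ct'\|\hat s\|_A^2$, so the step is accepted. By (1), $\|\hat s\|_A\le\|x\|_A$. Therefore

$$\|x+t'\hat s\|_A\ge(1-t')\|x\|_A\ge\tfrac\zeta2\|x\|_A.$$

We continue in this way until a free iteration occurs with $t_k=1$. On average this takes at most $J+1/\delta$ steps. We then propose the positive multiple $x'$ of $x^{(0)}$ with $\|x'\|_A=\frac{1-2c}{1+2c}\|x\|_A$. It satisfies (5) by the triangle inequality, and the cycle ends.

Let $Y_1,Y_2,\dots$ be the decreases of $\log f$ over the cycles. They are independent and identically distributed, because the initial steplength of a cycle affects only the number of initial rejections. The expected number of (T2) steps in a cycle is at most $1/\delta$. Hence $\mathbb E[Y_1]$ is bounded by the right side of the claimed inequality.

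Each cycle contains at least one iteration, so $\log(\Delta_0/\Delta_k)\le Y_1+\dots+Y_k$. The strong law of large numbers gives $\liminf_{\epsilon\to0}N_\epsilon/\log(1/\epsilon)\ge1/\mathbb E[Y_1]$ almost surely. Fatou's lemma completes the proof. $\square$

We now show that the exponent in Theorem 3.1 is sharp, already in dimension three. The slow stretch is a perturbation of the classical zigzag of steepest descent [1].

**Theorem 3.3.** *Fix $\eta$ and $\delta>0$. There are $C'$ and $\kappa_0$, depending only on $\eta,\delta,c,\theta,\tau$, such that for all $\kappa\ge\kappa_0$ and all permitted $\zeta,\xi$,*

$$\mathcal C\ge\frac{\kappa^{\nu(\eta)}}{C'\log(\kappa/\zeta)}.$$

*Proof.* Put $\nu=\nu(\eta)$ and

$$\ell=\Big\lceil\frac{\log\kappa}{\log(1/(p\eta^2))}\Big\rceil,\qquad h=\eta\Big(1-\frac1\ell\Big),\qquad T=\frac{\operatorname{diag}(1-h,1+h)}{1+h},\qquad\mu=\frac{1+h}\kappa.$$

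Then $p^\ell\le\kappa^{-\nu}$ and $\eta^{-2\ell}\le\eta^{-2}\kappa^{1-\nu}$. For large $\kappa$ we have $\ell\ge2$ and $\mu\le1/4$.

For a gradient $(d_0,d_1,d_2)$ let

$$u=\frac{d_0^2}{d_1^2+d_2^2},\qquad\phi=\frac{d_2^2-d_1^2}{d_1^2+d_2^2},\qquad\vartheta=\frac{1+u}{1+h\phi+\mu u}.$$

One CG step multiplies the three components by $1-\vartheta\mu$, $1-\vartheta(1-h)$ and $1-\vartheta(1+h)$. Let $F$ be the factor by which $d_1^2+d_2^2$ is multiplied, and let $\phi_+$ be the new value of $\phi$. At $u=0$, direct calculation gives

$$F=\frac{h^2(1-\phi^2)}{(1+h\phi)^2},\qquad\phi_+=-\phi.$$

Both $F$ and $\phi_+$ are smooth functions of $(\phi,u,h,\mu)$ near the compact set $\phi=u=0$, $h\in[\eta/2,\eta]$, $\mu\in[0,1/4]$. Hence there is $L=L(\eta)\ge1$ such that $|\phi|,u\le1/L$ implies

$$|F/h^2-1|\le L(|\phi|+u),\qquad|\phi_+|\le|\phi|+Lu,\qquad0<\vartheta\le2.\tag{6}$$

Let $\bar u=\eta^2/(2L^2\ell)$ and $F_0=h^2(1-1/\ell)\le1/16$. Choose $x^{(0)}$ with $a_0>0$, $\phi_0=0$ and $u_0=\bar uF_0^\ell$. Obtain $x^{(i+1)}$ from $x^{(i)}$ by one CG step with the exact gradient. We claim that, for $i\le\ell$,

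$$u_0\le u_i\le\bar uF_0^{\ell-i},\qquad|\phi_i|\le L\sum_{l<i}u_l\le L\bar u.$$

Suppose this holds up to some $i<\ell$. Then (6) gives $|F/h^2-1|\le2L^2\bar u\le1/\ell$, and so $F_0\le F\le\eta^2(1-1/\ell)$. Since $\vartheta\mu\le1/2$,

$$u_{i+1}=u_i(1-\vartheta\mu)^2/F\in[u_i,\ u_i/F_0].$$

The bound on $\phi_{i+1}$ follows from (6) and a geometric sum. This proves the claim.

At each of these steps the squared relative residual is at most $F+\bar u\le\eta^2$. Thus CG does stop after one step. The unit step is accepted because $c<1/2$. So (T2) holds with $t_*=1$, and (T3) is vacuous.

Set $\beta=2/(\kappa u_0)$. We have $\|z_i\|_T^2\le2(d_1^2+d_2^2)$ and $a_i^2/\kappa=\kappa d_0^2$. Also $a_{i+1}/a_i=1-\vartheta\mu\ge e^{-5/\kappa}\ge e^{-\beta}$. This gives (T1).

Finally, $u_0=\bar u\eta^{2\ell}(1-1/\ell)^{3\ell}\ge\bar u\eta^{2\ell}/64$. Hence $\beta=O(\kappa^{-\nu}\log\kappa)$, which is at most $1/20$ for large $\kappa$. Lemma 3.2 with $J=0$ gives the result. $\square$

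## 4 Gradient noise at the level of the forcing term

When $\zeta=\eta$, true iterations can be unsuccessful arbitrarily close to the solution. The next lemma supplies two nearby gradients such that the step computed from one is not a descent direction for the other. The matrix is built from prescribed CG residual norms, a device going back to [9].

**Lemma 4.1.** *Let $\sigma\in(0,1]$, $C_0=10^7$ and $\Gamma=C_0\max\{1,\eta^4/\sigma^2\}$. There are a positive definite matrix $T\preceq I$ and unit vectors $v,v'$ such that*

1. *$\|T^{-1}\|\le\Gamma/\sigma^2$ and $v^\top T^{-1}v\le\Gamma$;*
2. *$s(T,v)=-T^{-1}v$ and $s(T,v')=-T^{-1}v'$;*
3. *$\|v-v'\|\le\sigma$ and $v^\top T^{-1}v'\le0$.*

*Proof.* Let $\omega=\max\{2\eta,\sqrt\sigma\}\le1$ and $m=\lceil300\omega^2/\sigma^2\rceil$. Then $m\omega^2\ge300$ and $m+1\le302\omega^2/\sigma^2$. On $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$, define

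$$Uy=(y_0-\omega y_1,\ y_1-y_2,\ \dots,\ y_{m-1}-y_m,\ y_m).$$

Put $K=U^\top U$, $T=K/4$ and $v=e_0$. Since $I-U$ is a nilpotent contraction, $\|U\|\le2$ and $\|U^{-1}\|\le m+1$.

For $0\le j\le m$ let

$$y^{(j)}=(1+j\omega^2,\ j\omega,\ (j-1)\omega,\ \dots,\ \omega,\ 0,\dots,0),$$

which is supported on the indices $0,\dots,j$. Then $Ky^{(j)}=e_0-\omega e_{j+1}$, where $e_{m+1}=0$. The matrix $K$ is irreducible and tridiagonal, so its Krylov spaces from $e_0$ are spanned by initial basis vectors. By the Galerkin characterization, $-y^{(j)}$ is the $(j+1)$-st CG iterate for $Ks=-v$.

The residual norm therefore equals $\omega>\eta$ until exact termination, and $s(T,v)=-T^{-1}v$. Also $E:=v^\top K^{-1}v=1+m\omega^2$. Item 1 follows from $\|T^{-1}\|\le4(m+1)^2$ and $v^\top T^{-1}v=4E$.

Let $h=8/m$ and set $y_{m+1}=0$. For every $y$,

$$hy_1^2=h\sum_{l=1}^m(y_l-y_{l+1})(y_l+y_{l+1})\le\sum_{l=1}^m(y_l-y_{l+1})^2+h^2\|y\|^2.$$

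By the Cauchy–Schwarz inequality,

$$y_0^2\le(1+\omega^2/h)\big((y_0-\omega y_1)^2+hy_1^2\big)\le(1+\omega^2/h)\,y^\top(K+h^2I)y.$$

Taking $y=(K+h^2I)^{-1}v$ gives $v^\top(K+h^2I)^{-1}v\le1+\omega^2/h$.

Let $P$ be the spectral projector of $K$ onto $[0,h^2]$, and put $v'=(I-2P)v$. The matrix $I-2P$ is orthogonal and commutes with $K$, so item 2 also holds for $v'$. Since $1/\lambda\le2/(\lambda+h^2)$ for $\lambda>h^2$,

$$v^\top(I-P)K^{-1}v\le2+m\omega^2/4\le E/2.$$

Hence $v^\top K^{-1}v'=2v^\top(I-P)K^{-1}v-E\le0$. Finally,

$$\|v-v'\|^2=4\|Pv\|^2\le4h^2E\le300\,\omega^2/m\le\sigma^2.\qquad\square$$

### 4.1 Complexity analysis without failures

**Theorem 4.2.** *Let $\delta=0$ and $S=1+\zeta\min\{\kappa^{1/2},\kappa^{1/4}/\eta\}$. Then*

$$S/C\le1+\mathcal C\le CS.$$

*In particular, for fixed $\zeta=\eta$, the local complexity has order $\kappa^{1/4}$.*

*Proof.* By (2), $W\ge\|g\|^2/\lambda_n$ and Lemma 2.6, an iteration $k\ge N_{\epsilon_0}$ is successful whenever $t_k\le\gamma/S$. Hence $t_k\ge\tau\gamma/S$ for all $k\ge2N_{\epsilon_0}$. From then on, unsuccessful iterations outnumber successful ones by at most $\log_\tau(\tau\gamma/S)$. Each successful one multiplies $\|\nabla f\|$ by at most $1-\tau\gamma/(6S)$. Since $\Delta_k\le\|\nabla f(x_k)\|^2/(2\lambda_1)$, we get $\mathcal C\le6S/(\tau\gamma)$.

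For the lower bound let

$$\sigma=\sqrt{C_0}\max\{\kappa^{-1/2},\eta\kappa^{-1/4}\}=\frac{\sqrt{C_0}\,\zeta}{S-1}.$$

If $\sigma>\zeta/2$, then $S<1+2\sqrt{C_0}$ and there is nothing to prove. Otherwise take $T,v,v'$ from Lemma 4.1, and note that $\|T^{-1}\|\le\kappa$. Let $\tilde f=f=\frac12x^\top Tx$, $H_k=T$ and $x_0=T^{-1}v$.

Suppose $\nabla f(x_k)=bv$ with $b>0$. If $t_k\zeta\ge\sigma$, use $g_k=bv'$. The iteration is true, and it is unsuccessful because $\nabla f(x_k)^\top s_k\ge0$. If $t_k\zeta<\sigma$, use the exact gradient. Then $x_{k+1}=(1-t_k)x_k$ with $t_k<\sigma/\zeta\le1/2$.

Thus $\log f$ decreases by at most $4\sigma/\zeta$ per iteration, and $\mathcal C\ge(S-1)/(4\sqrt{C_0})$. $\square$

### 4.2 Complexity analysis with failures

**Theorem 4.3.** *Let $0<\delta<1/2$ and $\zeta=\eta$. Then*

$$\frac{\eta^2\kappa}{C\log^6\kappa}\le1+\mathcal C\le C(1+\eta^2\kappa).$$

*Proof.* Put $\chi=\eta^2\kappa$.

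*Upper bound.* Let $y_k=\max\{1,\eta\sqrt{8R_k}\}$ and $W_k=g_k^\top H_k^{-1}g_k$. Consider a true iteration with $0<\Delta_k\le\epsilon_0$. Item 1 of Lemma 2.6 and the triangle inequality in the $H_k^{-1}$-norm give

$$t_k\eta\|g_k\|\le\tfrac23t_ky_k\sqrt{\lambda_1\Delta_k},\qquad\sqrt{W_k}\ge\big(1-\tfrac23t_ky_k\big)\sqrt{\Delta_k}.$$

If $t_ky_k\le\gamma$, then $t_k\eta\|g_k\|\le\gamma\sqrt{\lambda_1W_k}$. By (2) and Lemma 2.6, the iteration is then successful.

Next we bound $w_k$ using (1). If $y_k=1$, then $W_k\ge\Delta_k/9$, so $w_k\ge\Delta_k/(9(1+\chi))$. If $y_k>1$, then $w_k\ge\|g_k\|^2/\lambda_n\ge4y_k^2\Delta_k/(25\chi)$. By (4), a true and successful iteration satisfies in both cases

$$\rho_k\ge\frac{c_0t_ky_k^2}{9(1+\chi)}.\tag{7}$$

Since $\tau\le1/2<p$, we may set

$$B=\frac\tau{p-\tau},\qquad\Phi_k=\frac B{t_k}\,\mathbf 1\{t_ky_k>\tau\gamma\},\qquad M=\frac{9B(1+\chi)}{c_0\tau^3\gamma^2}.$$

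The potential is bounded because $y_k$ is. If $\Phi_k=0$, then (A) of Lemma 2.7 holds.

Suppose $\Phi_k>0$ and the iteration is true. If it is unsuccessful, then $t_ky_k>\gamma$, so $\Phi_{k+1}=\Phi_k/\tau$. If it is successful, (7) gives $M\rho_k\ge\Phi_k/\tau$. Therefore

$$\mathbb E_k[\Phi_{k+1}+M\rho_k]\ge p\Phi_k/\tau=\Phi_k+1/t_k\ge\Phi_k+1.$$

So (B) holds, and Lemma 2.7 gives the upper bound.

*Lower bound.* Let $\ell=\lceil2\delta^{-1}\log\kappa\rceil$, and let $t_*=\tau^J$ be the largest power of $\tau$ not exceeding $1/(2\ell)$. Then $1/t_*\le C\log\kappa$. Put

$$\sigma=\frac{\eta t_*}2,\qquad\beta=\frac{16C_0}{\chi t_*^4}.$$

If $\beta>t_*^2/20$, then $\chi\le C\log^6\kappa$ and there is nothing to prove. Otherwise take $T,v,v'$ from Lemma 4.1. Here $\Gamma\le C_0/t_*^2=\beta\kappa\sigma^2/4$, so $\|T^{-1}\|\le\kappa$. With $A=\operatorname{diag}(1/\kappa,T)$, define $x^{(i)}$ by

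$$Ax^{(i)}=(\sigma/2,\ b_iv),\qquad b_i=(1-t_*)^i\in[\tfrac12,1],\qquad0\le i\le\ell.$$

Then $a_i=\kappa\sigma/2$ and $\|z_i\|_T^2\le\Gamma\le\beta a_i^2/\kappa$, which is (T1).

The vectors $(0,b_iv)$ and $(0,b_iv')$ both differ from $Ax^{(i)}$ by at most $\sigma/2+b_i\sigma\le t_*\eta b_i$. They are therefore admissible for all $t\ge t_*$. The first gives the step $-(0,z_i)$, which is accepted and at $t=t_*$ leads to $x^{(i+1)}$. The second gives a step $s$ with $s^\top Ax^{(i)}=-b_i^2v^\top T^{-1}v'\ge0$, which is rejected. Thus (T2) and (T3) hold.

We have $p^\ell\le\kappa^{-2}$. Also $\beta\le t_*^2/20$ forces $\chi\ge1$, so $\eta\ge\kappa^{-1/2}$. Lemma 3.2 now yields

$$\frac1{\mathcal C}\le C\Big(\frac{\log^5\kappa}{\chi}+\frac{\log^2\kappa}{\kappa^2}\Big)\le\frac{C\log^5\kappa}{\chi}.\qquad\square$$

## 5 A local rate independent of the conditioning

The losses above come from the acceptance rule, which never revokes an accepted step. The following method keeps earlier iterates on a stack and lets later gradient estimates remove them. It adapts the backtracking walk used by Feige, Raghavan, Peleg and Upfal [7] for search with noisy comparisons. It takes $t_k=1$ throughout and uses no function values. The constant $q\le5/6$ is that of Section 2.2.

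> **Algorithm 5.1: iteration $k$.** Given $G>0$ and a stack $(x^{[0]},\dots,x^{[m]})$, initially $(x_0)$.
>
> 1. Set $x_k=x^{[m]}$ and obtain estimates $g_k$, $H_k$.
> 2. If $\|g_k\|\le Gq^m$, append $x^{[m+1]}=x_k+s(H_k,g_k)$.
> 3. Otherwise, if $m>0$, remove $x^{[m]}$.

**Theorem 5.1.** *Let Assumptions 2.2 and 2.4 hold, with any $\zeta\le\eta$ and $\delta<1/2$. Suppose that $\|\nabla f(x_0)\|\le(1-\zeta)G$ and $G^2\le\lambda_1\epsilon_0$; the second condition is not needed for quadratics. Then, for $\epsilon<G^2/(2\lambda_1)$, Algorithm 5.1 satisfies*

$$\mathbb E[N_\epsilon]\le\frac{m_\epsilon}{1-2\delta},\qquad m_\epsilon=\Big\lceil\frac{\log(G^2/(2\lambda_1\epsilon))}{2\log(1/q)}\Big\rceil.$$

*Proof.* Call the entry $x^{[i]}$ *good* if $\|\nabla f(x^{[i]})\|\le(1-\zeta)Gq^i$, and *bad* otherwise. The entry $x^{[0]}$ is good. Let $Q_k$ be the number of good entries minus the number of bad entries in positions $1,\dots,m$. Then $Q_0=0$ and $|Q_{k+1}-Q_k|\le1$.

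Consider a true iteration $k<N_\epsilon$. If the test is passed, then $\|\nabla f(x_k)\|\le\frac54G$, so $\Delta_k\le\epsilon_0$. By item 3 of Lemma 2.6, the appended entry is good. If the test fails, then $\|\nabla f(x_k)\|\ge(1-\zeta)\|g_k\|>(1-\zeta)Gq^m$, so a bad entry is removed. In both cases $Q_{k+1}=Q_k+1$. Hence $\mathbb E_k[Q_{k+1}-Q_k]\ge1-2\delta$ for $k<N_\epsilon$.

A good entry in position $m_\epsilon$ or higher has optimality gap at most $\epsilon$, and every entry has been on top of the stack. Thus $Q_k\le m_\epsilon$ for all $k\le N_\epsilon$. Optional stopping at $\min\{N_\epsilon,K\}$, with $K\to\infty$, gives the result. $\square$

Our results also show how to keep $\mathcal C$ bounded within Algorithm 2.1.

- With $\zeta=\eta$ and fixed $\delta>0$, it suffices that $\eta=O(\kappa^{-1/2})$. By Theorem 4.3 this is necessary up to logarithmic factors.
- Alternatively, $\eta$ can stay fixed, with $\zeta=\gamma\eta\kappa^{-1/4}$ and $\delta\le\min\{1/4,1/\log\kappa\}$. This follows from Theorem 3.1, since $\nu(q_0)\le6\delta$.

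The closest earlier work is [2]. Its Theorem 4.4, with the constants of its Lemma 2.1, gives $\mathcal C=O(\kappa^3)$, and its local lemma assumes that unit steps are accepted. The problem-independent local rates of Roosta-Khorasani and Mahoney [13] hold on the event that the estimates are accurate at all iterations considered. The local result of Zhu [15] requires summable failure probabilities. Here failures may occur infinitely often, and acceptance of steps is part of the analysis. For exact derivatives, Lim and Roosta [11] discuss the classical global bound $O(\kappa^2\log(1/\epsilon))$ and obtain $O(\kappa\log(1/\epsilon))$ for a modified method. The probabilistic frameworks [3, 4, 5, 10, 14] give global upper bounds, which do not detect the loss of the local rate.

Our lower bounds concern the worst estimators allowed by Assumption 2.4, including those whose gradient and Hessian fail together. They do not assert that a particular sampling scheme is this slow. We have not removed the logarithmic gaps, nor determined the exponent for $\delta>0$ and $\kappa^{-1/4}\ll\zeta\ll\eta$.
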